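\documentclass[onecolumn,amsmath,amssymb,pre]{revtex4}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newenvironment{pf}{\noindent\emph{Proof.}\ }{\hfill$\square$\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}

\begin{document}

\title{Arbitrary renormalization trajectories for round block spins\\ in two and more dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For sums and maxima of independent variables, renormalization selects a short list of limit laws. We ask what remains of this selection for a stationary correlated field on $\Z^d$. For sums over balls in dimension $d\ge2$, normalized by the power $H$ of the radius with $(d-1)/2<H<d$, nothing remains. Every probability law on the line is the limit law of the block magnetization of a centered, stationary, mixing field of $\pm1$ spins. More generally, every tight, uniformly continuous curve of laws is asymptotically the renormalization trajectory of such a field. The same holds for all centrally symmetric convex blocks with smooth, positively curved boundary. The shape of the block is essential. For cubes and other lattice polytopes and noninteger $H>0$, every limit law obeys a universal H\"older bound away from zero. For maxima over any convex block, normalized by a positive power, every limit law has a density on the positive axis. The construction for balls combines a Besicovitch compression of wave packets with a superposition over all scales.
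\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}
\label{S:intro}

The classical limit theorems owe much of their usefulness to what they exclude. Rescaled maxima of independent, identically distributed (i.i.d.) variables have no nondegenerate limits other than the Fisher--Tippett laws \cite{FT}, and rescaled sums have none other than the stable laws \cite{GK}. Both lists can be read as the fixed points of a renormalization group (RG) transformation \cite{JL,GMOR}.

Bertin and Gy\"orgyi \cite{BG} turned the transformation for maxima into a flow in the logarithm of the sample size. They found exact trajectories far from the fixed points, including loops that leave the Gumbel law and return to it, and they showed that sums obey a flow equation of the same form. They proposed extending the approach to correlated variables, as did Calvo \emph{et al.} \cite{Calvo}. The first question for such an extension is which limit laws and which trajectories are possible when independence is replaced by stationarity.

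For sums, this question belongs to the theory of self-similar processes and fields \cite{Lamperti,Sinai,Dobrushin}. Correlations produce many new limit laws \cite{DM}, but in one dimension they do not produce all. For example, the partial sums $S_n$ of a stationary sequence cannot satisfy $S_n/n^H\to1$ in probability with $H\ne1$, because $S_{2n}$ is a sum of two copies of $S_n$. O'Brien and Vervaat \cite{OV} proved a universal concentration bound for the marginals of self-similar processes with stationary increments and exponent $H\ne1$. The corresponding limit objects for maxima were studied by O'Brien, Torfs and Vervaat \cite{OTV}. Arbitrary limit laws for sums of ergodic sequences were constructed by Thouvenot and Weiss \cite{TW} and, for positive sequences, by Aaronson and Weiss \cite{AW}. There the normalization is produced by the construction, and the example above shows that it cannot be prescribed. In higher dimensions, the shape of the block is known to affect the growth of the variance \cite{Beck,KT}.

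In this paper we show that for balls in dimension $d\ge2$ the law and the exponent can both be prescribed. For every $H$ strictly between $(d-1)/2$ and $d$, every law is the limit law of a mixing field of Ising spins, along the full family of radii. Even the trajectory can be prescribed asymptotically, provided that it is tight and uniformly continuous. We also prove that restrictions survive for sums over lattice polytopes with noninteger exponent, and for maxima over any convex block. Thus the set of possible limit laws depends on the shape of the block, and for round blocks the analogy between sums and extremes breaks down.

The construction uses the fact that a ball sees a rapidly oscillating field only near the points where its boundary is tangent to the wave fronts. As the radius grows, the signal of a wave packet therefore travels along a straight beam. We arrange many beams so that they overlap in a set of very small volume up to a chosen radius and then separate. This is Besicovitch's compression, which we use in the form given by Keich \cite{Keich}. Combining it with wave packets is Fefferman's idea from the ball multiplier problem \cite{Fefferman}. Along each beam we use a carrier wave that has mean zero but equals one almost everywhere outside narrow spikes, a device familiar from Menshov-type theorems \cite{KO}. Rescaled copies of the resulting source are then scattered over all positions and scales, as in the point process constructions of self-similar processes \cite{Vervaat}. The main difficulty is to make the errors of one source summable over all block sizes, so that the scales do not interfere.

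Section \ref{S:rg} defines the transformation and states the results. The source is built in Sec.~\ref{S:source}, and the trajectories in Sec.~\ref{S:traj}. Section \ref{S:rigid} treats polyhedral blocks and maxima, and Sec.~\ref{S:conc} lists what remains open. Appendix \ref{S:round} converts a bounded field into Ising spins.

\section{Renormalization transformation for block sums of correlated variables}
\label{S:rg}

Let $(\xi_x)_{x\in\Z^d}$ be a real random field that is stationary, meaning that its law is invariant under lattice translations. For a block $K\subset\R^d$ and an exponent $H$, put
\be
S(R)=\sum_{x\in\Z^d\cap RK}\xi_x,\qquad
\mu_s=\text{law of }\ e^{-Hs}S(e^s).
\ee
As in \cite{BG}, the flow parameter $s=\ln R$ is logarithmic. We call $s\mapsto\mu_s$ the RG trajectory of the field, and its limit, if there is one, the limit law.

A block is \emph{round} if it is a convex body with $K=-K$ whose boundary is $C^\infty$ and has positive Gaussian curvature everywhere. Balls and ellipsoids are round. A field is a \emph{factor of i.i.d.} if it is a measurable, translation-equivariant function of an i.i.d.\ family indexed by $\Z^d$. Such a field is stationary and mixing.

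\begin{theorem}\label{T:round}
Let $d\ge2$, let $K$ be round, and let $(d-1)/2<H<d$. Let $(\nu_s)_{s\ge0}$ be a tight family of probability laws on $\R$ that is uniformly continuous in $s$ for the L\'evy metric. Then there is a factor of i.i.d.\ with $\xi_x\in\{-1,1\}$ and $\E\xi_x=0$ for which the L\'evy distance between $\mu_s$ and $\nu_s$ tends to zero as $s\to\infty$.

In particular, for every probability law $\nu$ on $\R$ there is such a field for which $R^{-H}S(R)$ converges in law to $\nu$ as $R\to\infty$.
\end{theorem}

For instance, there is a mixing planar spin field of mean zero whose magnetization in a disc of radius $R$ is $(1+o(1))R$ in probability. There are others for which $S(R)/R$ converges to the Cantor distribution, or circles forever along any prescribed continuous loop of laws. The theorem concerns convergence in law. As the first example shows, moments need not converge to those of the limit.

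The next two results show that the geometry of the block and the operation of summation both matter.

\begin{theorem}\label{T:poly}
Let $d\ge1$, let $K$ be a $d$-dimensional convex polytope with $V$ vertices, all in $\Z^d$, and let $H>0$ be noninteger. If $\xi$ is stationary and $n^{-H}S(n)$ converges in law to $\nu$ along the integers, then
\be
\nu\{y:|y-x|<\delta|x|\}\le C(V,H)\,\delta^{1/(2^V-1)}
\qquad(x\ne0,\ \delta>0).
\ee
In particular, $\nu$ has no atom outside zero.
\end{theorem}

In $d=1$ the ball is a polytope, so the condition $d\ge2$ in Theorem \ref{T:round} is necessary.

\begin{theorem}\label{T:max}
Let $d\ge1$, let $K$ be a convex body with $0$ in its interior, and let $H>0$. If $\xi$ is stationary and $R^{-H}\max_{x\in\Z^d\cap RK}\xi_x$ converges in law to $\nu$ as $R\to\infty$, then $y^{d/H}\nu((y,\infty))$ is nondecreasing in $y>0$. Hence $\nu$ has a density on $(0,\infty)$, bounded by $d/(Hy)$.
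\end{theorem}

Theorem \ref{T:poly} is a multidimensional counterpart of the bound in \cite{OV}. Theorem \ref{T:max} is a short consequence of Kneser's inequality for parallel sets \cite{Kneser}, and is included for comparison.

\section{A source that switches on at a given block size}
\label{S:source}

In this section and the next, the hypotheses of Theorem \ref{T:round} hold, and
\be
\beta=H-\frac{d-1}{2}\in(0,d).
\ee
Dilating $K$ only shifts $s$ and multiplies the normalized sum by a constant. We may therefore assume that the projection of $K$ on the first axis is $[-1,1]$. Constants $C$, and those implied by $O(\cdot)$, depend only on $d$, $K$, $H$ and two fixed bump functions. We write $\hat f(q)=\int f(x)e^{-iq\cdot x}dx$, and $|Z|$ for the volume of a set $Z$.

\subsection{The required profile}

The response of a source $\phi$ to a block of center $b$ and size $a>0$ is
\be
W(b,a)=\int_{b+aK}\phi(x)\,dx=(\phi*\ind_{aK})(b).
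\ee
We measure errors by
\be\label{eq:size}
[D]=\min\Big\{\int_{\R^d}\min(1,|D(b)|)\,db,\ \ \|D\|_2+\|\hat D\|_\infty\Big\}.
\ee

\begin{proposition}\label{P:source}
Let $p\ge2$ be an integer and $L=\lceil p^{2/\beta}\rceil$. There are a real function $\phi\in C_c^\infty(\R^d)$ with $\int\phi=0$ and functions $F(\cdot,a)$, $1<a\le L$, all supported in the ball of radius $CL$ about the origin, such that
\be\label{eq:F}
\int F(b,a)\,db=1,\qquad 0\le F(b,a)\le\frac{Ca}{a-1},
\ee
and such that the remainder
\be\label{eq:D}
D_a(b)=a^{-H}W(b,a)-a^{-\beta}F(b,a)\,\ind_{\{1<a\le L\}}
\ee
satisfies
\be\label{eq:Dsum}
\sum_{j\in\Z}\ \sup_{e^j\le a<e^{j+1}}[D_a]\le C\,\frac{\ln p}{p}.
\ee
\end{proposition}

Although $\int W(b,a)\,db=0$ for all $a$, the response thus looks like zero for $a\le1$ and like a positive mass for $1<a\le L$. The rest of this section proves the proposition.

\subsection{Wave packets}

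Let $h(q)=\max_{x\in K}q\cdot x$. This function is smooth away from zero, and $\nabla h(q)$ is the point of $\partial K$ with outer normal $q/|q|$. We use the classical stationary phase formula for a round body \cite{Herz}. For $q\ne0$,
\be\label{eq:herz}
\widehat{\ind_K}(q)=A(q)\big[2\cos(h(q)-\vartheta)+O(|q|^{-1})\big],\qquad
A(q)=\frac{(2\pi)^{(d-1)/2}}{\kappa(q)^{1/2}\,|q|^{(d+1)/2}},
\ee
where $\vartheta=\pi(d+1)/4$ and $\kappa(q)$ is the Gaussian curvature at $\nabla h(q)$. Since $\widehat{\ind_K}$ is also bounded, scaling gives
\be\label{eq:decay}
|\widehat{\ind_{aK}}(q)|\le Ca^{(d-1)/2}|q|^{-(d+1)/2}\qquad(a>0,\ q\ne0).
\ee

For $f\in C_c^\infty(\R^d)$ and $|q_0|\ge1$, define the packet
\be
P_{q_0}f=A(q_0)^{-1}|q_0|^{-2d}(-\Delta)^d\big(f(x)e^{iq_0\cdot x}\big).
\ee
It is supported in $\supp f$ and has integral zero. Its Fourier transform is $A(q_0)^{-1}(|q|/|q_0|)^{2d}\hat f(q-q_0)$, so that
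\be\label{eq:packethat}
|q|^{-(d+1)/2}|\widehat{P_{q_0}f}(q)|\le C\Big(1+\frac{|q-q_0|}{|q_0|}\Big)^{2d}|\hat f(q-q_0)|.
\ee

\begin{lemma}\label{L:packet}
With $v=\nabla h(q_0)$, uniformly in $b\in\R^d$ and $a>0$,
\be
a^{-\frac{d-1}{2}}(P_{q_0}f*\ind_{aK})(b)
=\sum_{\pm}e^{iq_0\cdot b\pm i(ah(q_0)-\vartheta)}f(b\pm av)
+O\Big(\frac{a+a^{-1}}{|q_0|}\int(1+|z|)^{2d}|\hat f(z)|\,dz\Big).
\ee
\end{lemma}

\begin{pf}
The left side equals $(2\pi)^{-d}e^{iq_0\cdot b}\int M(z)\hat f(z)e^{iz\cdot b}dz$, where, with $q=q_0+z$,
\[
M(z)=a^{-(d-1)/2}A(q_0)^{-1}(|q|/|q_0|)^{2d}\,\widehat{\ind_{aK}}(q).
\]
It suffices to show that
\[
M(z)=2\cos\big(ah(q_0)+av\cdot z-\vartheta\big)+O\big((a+a^{-1})(1+|z|)^{2d}/|q_0|\big).
\]
Suppose that $|z|\le|q_0|/2$. Smoothness and homogeneity give
\[
\frac{A(q)|q|^{2d}}{A(q_0)|q_0|^{2d}}=1+O(|z|/|q_0|),\qquad
h(q)=h(q_0)+v\cdot z+O(|z|^2/|q_0|).
\]
The remainder in \eqref{eq:herz}, evaluated at $aq$, contributes $O(1/(a|q_0|))$. This proves the claim in this range. If $|z|>|q_0|/2$, then both the cosine and, by \eqref{eq:decay}, $M(z)$ are $O((|z|/|q_0|)^{2d})$. This is within the stated error.
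\end{pf}

Each packet thus produces a forward beam $f(b+av)$ and a backward beam $f(b-av)$.

\subsection{Compression of the beams}

Put $\tau=1/(pL^{d-1})$. Let $t_1\le\dots\le t_J$ list the multiples of $\tau$ in $[-L,1]$, each once, except that $0$ and $1$ are each listed $p+1$ times. Then
\be\label{eq:J}
\max(p,L)\le J\le p^C.
\ee
Beams are indexed by $\alpha\in\{0,1\}^J$. Choose $v_\alpha\in\partial K$ with first coordinate $\sum_j\alpha_j2^{-j}$, which is possible because $d\ge2$. Let $\omega_\alpha$ be the outer unit normal at $v_\alpha$. Fix $\chi\in C_c^\infty((0,1)^d)$ with $\chi\ge0$ and $\int\chi=1$, and set
\be\label{eq:beams}
f_\alpha(x)=\chi\Big(2^J\Big(x_1-\sum_j\alpha_j2^{-j}t_j\Big),x_2,\dots,x_d\Big),\qquad
F(b,a)=\sum_\alpha f_\alpha(b+av_\alpha).
\ee
We use this definition for all real $a$, negative values describing the backward beams. Clearly $\int F(b,a)\,db=1$. For $|a|\le L$, the set $Z_a=\supp F(\cdot,a)$ lies in the ball of radius $CL$.

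\begin{lemma}\label{L:beams}
\emph{(i)} For $-L\le a\le1$, one has $|Z_a|\le C/p$.

\emph{(ii)} For $|a|\le1$, one has $|Z_a|\le C(|a|+2^{-p})$. Moreover, $|Z_0+2^{-J}K|\le C2^{-p}$.

\emph{(iii)} For $a>1$, one has $F(b,a)\le Ca/(a-1)$.
\end{lemma}

\begin{pf}
On the support of beam $\alpha$,
\[
b_1\in-X_\alpha(a)+[0,2^{-J}],\qquad X_\alpha(a)=\sum_j\alpha_j2^{-j}(a-t_j),
\]
and the other coordinates are $O(1+|a|)$. Fix an index $i$ and group the beams by their first $i$ digits. Within a group, $X_\alpha(a)$ varies by at most $\sum_{j>i}2^{-j}|a-t_j|$. The projection of $Z_a$ on the first axis is therefore covered by $2^i$ intervals of total length
\be\label{eq:cover}
\sum_{j>i}2^{i-j}|a-t_j|+2^{i-J}.
\ee

For (i), let $i$ be the first index with $|a-t_i|\le\tau$. Then $i\le J-p$ and $|a-t_j|\le(j-i+1)\tau$ for $j>i$. So \eqref{eq:cover} is at most $3\tau+2^{-p}$, and $|Z_a|\le CL^{d-1}(3\tau+2^{-p})\le C/p$.

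For (ii), let $i$ be the first index with $t_i=0$. The next $p$ values of $t_j$ vanish and the later ones lie in $[0,1]$. So \eqref{eq:cover} is at most $|a|+2\cdot2^{-p}$. Enlarging each interval by $C2^{-J}$ adds at most $C2^{-p}$ to the total length.

For (iii), suppose that $\alpha$ and $\alpha'$ first differ at digit $i$. Since $a-t_j$ is positive and nonincreasing in $j$,
\[
|X_\alpha(a)-X_{\alpha'}(a)|\ge(a-t_i)\Big(2^{-i}-\sum_{i<j\le J}2^{-j}\Big)\ge(a-1)2^{-J}.
\]
Hence at most $1+1/(a-1)$ beams pass through any point.
\end{pf}

This proves \eqref{eq:F}.

\subsection{The carrier wave}

Let $g$ be $1$ minus a smooth $2\pi$-periodic bump of mean one and width $1/p$, obtained by rescaling a fixed bump. Then $g$ has mean zero and equals $1$ outside one arc of length $1/p$ in each period. Its Fourier coefficients satisfy
\be\label{eq:g}
g(t)=2\,\mathrm{Re}\sum_{\ell\ge1}g_\ell e^{i\ell t},\qquad
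\sum_{\ell\ge1}\ell^{\,r}|g_\ell|\le C_r\,p^{r+1}\quad(r\ge0).
\ee
With $N=2^{(4d+4)J}$ and phases $\theta_\alpha$ to be chosen, the source is
\be\label{eq:phi}
\phi=2\,\mathrm{Re}\sum_\alpha\sum_{\ell\ge1}g_\ell\,e^{i\vartheta+i\ell\theta_\alpha}\,P_{\ell N\omega_\alpha}f_\alpha .
\ee
The series converges with all its derivatives. The function $\phi$ is supported in $Z_0$ and has integral zero.

Each derivative of $f_\alpha$ costs at most a factor of order $2^J\le N$. Thus $\|P_{\ell N\omega_\alpha}f_\alpha\|_1\le C(\ell N)^{(d+1)/2}2^{-J}$, and
\be\label{eq:phiL1}
\|\phi\|_1\le2^{CJ}.
\ee

Next let $G(q)=|q|^{-(d+1)/2}\hat\phi(q)$. We have $|\hat f_\alpha(z)|=2^{-J}|\hat\chi(2^{-J}z_1,z_2,\dots,z_d)|$. For each packet in \eqref{eq:phi}, the right side of \eqref{eq:packethat} therefore has supremum at most $C2^{-J}$ and squared $L^2$ norm at most $C2^{-J}$. The first bound gives $\|G\|_\infty\le Cp$. For independent uniform phases, the variables $e^{i\ell\theta_\alpha}$ are orthonormal, so the second bound shows that the mean of $\|G\|_2^2$ is at most $C\sum_\ell|g_\ell|^2\le Cp^2$. We fix the phases so that
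\be\label{eq:G}
\|G\|_2+\|G\|_\infty\le Cp.
\ee
This bound does not deteriorate with the strength of the compression, which is why $L$ could be chosen as a power of $p$.

\subsection{Estimate of the remainder}

\subsubsection{Large blocks}

For $a>L$, Eqs.~\eqref{eq:decay} and \eqref{eq:G} and Plancherel's theorem give
\be\label{eq:large}
[D_a]\le Cp\,a^{-\beta}\le Cp^{-1}(a/L)^{-\beta}.
\ee

\subsubsection{Intermediate blocks}

Let $2^{-J}\le a\le L$. Then $a+a^{-1}\le2^{J+1}$. There are $2^J$ beams, $\sum|g_\ell|\le C2^J$, and $\int(1+|z|)^{2d}|\hat f_\alpha|\le C2^{2dJ}$. Summing Lemma \ref{L:packet} over the packets yields
\be\label{eq:optics}
a^{-\frac{d-1}2}W(b,a)=\sum_\alpha f_\alpha(b+av_\alpha)\,g\big(N\omega_\alpha\cdot b+Nah(\omega_\alpha)+\theta_\alpha\big)+O\big(2^{(2d+3)J}/N\big)
\qquad(b\notin Z_{-a}).
\ee
Both $W(\cdot,a)$ and the sum vanish outside a ball of volume $CL^d\le C2^{dJ}$, and $a^{-\beta}\le2^{dJ}$. The error term thus contributes at most $C2^{(4d+3)J}/N=C2^{-J}$ to the integral of $\min(1,|D_a|)$.

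If $a\le1$, the sum vanishes outside $Z_a$. Discarding $Z_a\cup Z_{-a}$ and using Lemma \ref{L:beams}, we obtain
\be\label{eq:mid1}
[D_a]\le C\min\{p^{-1},\,a+2^{-p}\}\qquad(2^{-J}\le a\le1).
\ee

If $a>1$, the sum equals $F(b,a)$ unless $b$ lies in a beam whose carrier differs from $1$ at $b$. Beam $\alpha$ is contained in a box with sides $2^{-J},1,\dots,1$. Along one of these sides its phase changes by at least $N2^{-J}/\sqrt d\ge2\pi$. The carrier therefore differs from $1$ on at most a fraction $C/p$ of the box. The volumes of the boxes add up to one. Discarding these parts of the boxes, and $Z_{-a}$, gives
\be\label{eq:mid2}
[D_a]\le C/p\qquad(1<a\le L).
\ee

\subsubsection{Small blocks}

For $a<2^{-J}$, the function $W(\cdot,a)$ is supported in $Z_0+2^{-J}K$, and its $L^1$ norm is at most $a^d|K|\,\|\phi\|_1$. By Lemma \ref{L:beams}(ii) and \eqref{eq:phiL1},
\be\label{eq:small}
[D_a]\le C\min\{2^{-p},\,2^{CJ}a^{d-H}\}.
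\ee

\subsubsection{Sum over the block sizes}

We now sum over the intervals $e^j\le a<e^{j+1}$. The bound \eqref{eq:large} contributes $O(1/p)$. The bound \eqref{eq:mid2} contributes $O(p^{-1}\ln p)$, and \eqref{eq:mid1} contributes $O(p^{-1}\ln p+J2^{-p})$. In \eqref{eq:small}, since $H<d$, the second entry becomes the smaller one after $O(J)$ intervals and then decays geometrically. This range contributes $O(J2^{-p})$. By \eqref{eq:J}, $J2^{-p}\le C/p$. This proves \eqref{eq:Dsum}, and with it Proposition \ref{P:source}.

\section{Construction of the RG trajectories}
\label{S:traj}

We now prove Theorem \ref{T:round}. For a random variable $Y$, let $\|Y\|_0=\E\min(1,|Y|)$. This quantity is countably subadditive, is bounded by the $L^1$ and $L^2$ norms, and metrizes convergence in probability.

\subsection{Random ingredients}

\subsubsection{Positions of the sources}

Let $\Pi$ consist of those points of a unit Poisson process in $\R^d$ that have no other point within distance one (Mat\'ern's hard-core process). Denote its intensity by $\lambda>0$.

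\begin{lemma}\label{L:shot}
Let $D$ be bounded and compactly supported. Let $w$ be a measurable, stochastically continuous, stationary random function on $\R^d$ with $|w|\le1$, independent of $\Pi$. Put $Y=\sum_{b\in\Pi}w(b)D(b)$.

\emph{(i)} If the restrictions of $w$ to sets more than $\Lambda\ge2$ apart are independent, then $\Var Y\le C\Lambda^d\|D\|_2^2$.

\emph{(ii)} In all cases, $\|Y\|_0\le C[D]$.
\end{lemma}

\begin{pf}
(i) Split $Y$ into the contributions of unit cubes. A cube contains at most $C$ points of $\Pi$, so the second moment of its contribution is at most $C$ times the integral of $D^2$ over the cube. Each contribution is correlated with at most $C\Lambda^d$ others.

(ii) First, $\|Y\|_0\le\E\sum_{b\in\Pi}\min(1,|D(b)|)=\lambda\int\min(1,|D|)$. Second, condition on $w$. By (i), applied to the function $wD$ with constant weight, the conditional variance is at most $C\|D\|_2^2$. The conditional mean is $\lambda\int wD$. By Bochner's theorem, $\E(\int wD)^2$ is the integral of $|\hat D|^2$ against a measure of total mass $\E w(0)^2\le1$. Thus $\E Y^2\le C(\|D\|_2^2+\|\hat D\|_\infty^2)$.
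\end{pf}

\subsubsection{Slowly varying labels}

The sources seen by one block must agree on a sample from $\nu_s$. We arrange this with a dead-leaves construction. Take a Poisson process of points $(y,\sigma,t,u)\in\R^d\times\R\times(0,\infty)\times(0,1)$ with intensity $e^{-d\sigma}$ with respect to Lebesgue measure. For $x\in\R^d$ and $s\ge1$, let $U(x,s)$ be the mark $u$ of the point with the smallest $t$ among those with $(y,\sigma)$ in
\[
\Gamma(x,s)=\{(y,\sigma):\ s\le\sigma\le s+\sqrt s,\ |y-x|\le e^\sigma\}.
\]
Each $U(x,s)$ is uniform on $(0,1)$. The field $U(\cdot,s)$ is stationary and has range of dependence $2e^{s+\sqrt s}$.

With the weight $e^{-d\sigma}$, the set $\Gamma(0,s)$ has measure proportional to $\sqrt s$. For $1\le s'\le s$, its symmetric difference with $\Gamma(x,s')$ has measure at most $C(s-s'+|x|e^{-s})$. The two labels agree if the earliest point of the union lies in the intersection. Therefore
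\be\label{eq:label}
\Prob\big(U(x,s')\ne U(0,s)\big)\le C\,\frac{s-s'+|x|e^{-s}}{\sqrt s}.
\ee

\subsection{Superposition over the scales}

\subsubsection{Stages and layers}

For $n\ge1$, apply Proposition \ref{P:source} with $p=2^n$. Denote the source by $\phi^{(n)}$ and the value of $L$ by $L_n$, and put $B_n=L_n^d\|\phi^{(n)}\|_\infty$. Choose integers $T_1<T_2<\cdots$, with $T_1$ large, such that
\be\label{eq:T}
T_{n+1}-T_n\ge\ln L_n,\qquad T_n\ge n^6L_n^2,\qquad T_n\ge n^8B_n.
\ee
\emph{Stage} $n$ is the interval $(T_n,T_{n+1}]$ of the flow parameter, and its \emph{layers} are the multiples of $n^{-8}$ in that interval. Enumerate all layers as $s_1<s_2<\cdots$, and put $s_0=T_1$ and $r_k=e^{s_k}$. Let $n(k)$ be the stage of layer $k$. We write $\phi_k$, $F_k$, $D_{k,a}$ for the objects of Proposition \ref{P:source} at that stage. The last condition in \eqref{eq:T} gives
\be\label{eq:Bsum}
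\sum_{k:\ j<s_k\le j+1}B_{n(k)}\le j\qquad\text{for all integers }j\ge T_1.
\ee

\subsubsection{Amplitudes}

Let $Q(s,\cdot)$ be the quantile function of $\nu_s$. The map from a law to its quantile function is continuous from weak convergence to convergence in measure on $(0,1)$. It is uniformly continuous on the compact closure of $\{\nu_s\}$. So $s\mapsto Q(s,\cdot)$ is uniformly continuous in measure.

At the multiples of $1/n$ in stage $n$, let $\bar Q(s,u)$ be $Q(s,u)$ clipped to $[-n,n]$. Set $\bar Q(T_1,u)=0$ and interpolate linearly in $s$. Tightness and uniform continuity imply
\be\label{eq:Qbar}
\bar Q(s,\cdot)-Q(s,\cdot)\to0\quad\text{in measure as }s\to\infty.
\ee
On $[T_n,T_{n+1}]$ we have $|\bar Q|\le n$, and $\bar Q$ is $2n^2$-Lipschitz in $s$. The amplitude of layer $k$ is
\be\label{eq:w}
w_k(u)=\bar Q(s_k,u)-e^{-\beta(s_k-s_{k-1})}\bar Q(s_{k-1},u),\qquad |w_k|\le C\,n(k)^{-6}.
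\ee
Let $s$ be in stage $n$ and let $l$ be the last index with $s_l<s$. The amplitudes telescope:
\be\label{eq:telescope}
\sum_{k=1}^{l}e^{-\beta(s-s_k)}w_k(u)=e^{-\beta(s-s_l)}\bar Q(s_l,u)=\bar Q(s,u)+O(n^{-6}).
\ee

\subsubsection{The magnetization field}

Let $\Pi_1,\Pi_2,\dots$ be independent copies of $\Pi$, independent of the labels. For $y\in\R^d$, define
\be\label{eq:m}
m(y)=\frac1\lambda\sum_{k\ge1}r_k^{H-d}\sum_{b\in\Pi_k}w_k\big(U(r_kb,s_k)\big)\,\phi_k(b-y/r_k).
\ee
At any $y$, at most $CL_{n(k)}^d$ points of $\Pi_k$ contribute. By \eqref{eq:Bsum}, the series converges uniformly and
\[
|m|\le C\sum_{j\ge T_1}j\,e^{-(d-H)j}.
\]
We take $T_1$ so large that $|m|\le1$. Since $\int\phi_k=0$, also $\E m(y)=0$.

For $x\in\Z^d$, let $m_x$ be the integral of $m$ over $x+[0,1)^d$. Consider the Poisson processes underlying the labels and the sets $r_k\Pi_k$. Their restrictions to the unit cubes form an i.i.d.\ family, and \eqref{eq:m} is equivariant. So $(m_x)$ is a centered factor of i.i.d.\ with values in $[-1,1]$.

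\subsection{Asymptotics of the block sum}

Let $R=e^s$ and $a_k=R/r_k$. Since $K=-K$, Eqs.~\eqref{eq:m} and \eqref{eq:D} give
\be
R^{-H}\int_{RK}m=\mathcal M+\mathcal R,
\ee
where
\begin{align}
\mathcal M&=\frac1\lambda\sum_{k:\,1<a_k\le L_{n(k)}}a_k^{-\beta}\sum_{b\in\Pi_k}w_k\big(U(r_kb,s_k)\big)F_k(b,a_k),\\
\mathcal R&=\frac1\lambda\sum_{k\ge1}\ \sum_{b\in\Pi_k}w_k\big(U(r_kb,s_k)\big)D_{k,a_k}(b).
\end{align}

\subsubsection{The remainder}

By Lemma \ref{L:shot}(ii), $\|\mathcal R\|_0\le C\sum_k[D_{k,a_k}]$. At most $n^8$ layers of stage $n$ have $a_k$ in a given interval $[e^j,e^{j+1})$. By \eqref{eq:Dsum}, stage $n$ thus contributes at most $Cn^92^{-n}$, uniformly in $R$. The contribution of a fixed stage tends to zero as $R\to\infty$, because the stage has finitely many layers and $[D_a]\to0$ as $a\to\infty$. Dominated convergence gives
\be\label{eq:Rzero}
\|\mathcal R\|_0\to0.
\ee

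\subsubsection{The main term}

Let $s$ lie in stage $n\ge2$. Call a layer \emph{active} if it occurs in $\mathcal M$. By the first condition in \eqref{eq:T}, active layers belong to stage $n-1$ or $n$. They therefore satisfy $|w_k|\le Cn^{-6}$, and they are spaced at least $n^{-8}$ apart, so that
\be\label{eq:active}
\sum_{\text{active}}a_k^{-2\beta}\le\sum_{\text{active}}a_k^{-\beta}\le Cn^8.
\ee
We simplify $\mathcal M$ in three steps.

\emph{(a) A common label.} If $k$ is active and $F_k(b,a_k)\ne0$, then $|r_kb|\le CL_ne^s$ and $0<s-s_k\le\ln L_n$. By \eqref{eq:label} and \eqref{eq:T}, the label $U(r_kb,s_k)$ differs from $U:=U(0,s)$ with probability at most $CL_n/\sqrt s\le Cn^{-3}$. Since $F_k\ge0$ has integral one, replacing all labels by $U$ changes $\mathcal M$ by at most $Cn^8n^{-6}n^{-3}=C/n$ in $L^1$. The result is
\[
\sum_{\text{active}}a_k^{-\beta}w_k(U)\,Y_k,\qquad Y_k=\frac1\lambda\sum_{b\in\Pi_k}F_k(b,a_k).
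\]

\emph{(b) Averaging over the layers.} The $Y_k$ are nonnegative, have mean one, and are independent of one another and of $U$. By Lemma \ref{L:shot}(i) and \eqref{eq:F}, $\Var Y_k\le Ca_k/(a_k-1)$. We replace each $Y_k$ by $1$. At most $1+n^5$ active layers have $a_k\le1+n^{-3}$, and for these the total change is $O(1/n)$ in $L^1$. For the others, \eqref{eq:active} shows that the total change has second moment at most $Cn^8n^{-12}n^3=C/n$.

\emph{(c) Completing the sum.} We add the terms $a_k^{-\beta}w_k(U)$ with $a_k>L_{n(k)}$. Those of stage $i$ have total absolute value at most $Ci^2L_i^{-\beta}\le Ci^24^{-i}$, and this total tends to zero for fixed $i$ as $R\to\infty$. Hence the sum of all added terms tends to zero.

What is left is the left side of \eqref{eq:telescope} at $u=U$. Together with \eqref{eq:Qbar} and \eqref{eq:Rzero}, this proves
\be\label{eq:cont}
\Big\|R^{-H}\int_{RK}m-Q\big(s,U(0,s)\big)\Big\|_0\to0\qquad(s\to\infty).
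\ee

\subsubsection{Return to the lattice}

Let $R\ge1$. Let $\delta_R$ be the indicator of the union of the cubes $x+[0,1)^d$, $x\in\Z^d\cap RK$, minus the indicator of $RK$. Then
\be\label{eq:disc}
R^{-H}\Big(\sum_{x\in\Z^d\cap RK}m_x-\int_{RK}m\Big)=\frac1\lambda\sum_k\sum_{b\in\Pi_k}w_k\big(U(r_kb,s_k)\big)\Delta_k(b),
\ee
where
\[
\Delta_k(b)=a_k^{-H}r_k^{-d}\int\delta_R(y)\,\phi_k(b-y/r_k)\,dy.
\]
The function $\delta_R$ is supported within distance $\sqrt d$ of the convex surface $\partial(RK)$. Its support has volume at most $CR^{d-1}$, and it meets any ball of radius $t\ge1$ in volume at most $Ct^{d-1}$. Writing $B=B_{n(k)}$, we get
\[
\|\Delta_k\|_1\le CB\,a_k^{d-1-H}/r_k,\qquad
\|\Delta_k\|_\infty\le CB\,a_k^{-H}/r_k,\qquad
\|\Delta_k\|_2\le CB\,a_k^{-\beta}/r_k.
\]

Suppose that $a_k\ge1$. The $k$th term of \eqref{eq:disc} has mean zero, because $\int\Delta_k=0$. By Lemma \ref{L:shot}(i) with $\Lambda=2e^{\sqrt{s_k}}$, its $L^2$ norm is at most $CBe^{-s_k/2}a_k^{-\beta}$. If instead $a_k<1$, its $L^1$ norm is at most $CBa_k^{d-H}/R$. By \eqref{eq:Bsum}, the $L^1$ norm of \eqref{eq:disc} is at most
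\[
C\sum_{1\le j\le s}j\,e^{-j/2-\beta(s-j)}+Ce^{-s}\sum_{j\ge s-1}j\,e^{-(d-H)(j-s)},
\]
which tends to zero. Thus \eqref{eq:cont} also holds for the lattice sum of the $m_x$.

Finally, Lemma \ref{L:round} in Appendix \ref{S:round} replaces $(m_x)$ by a centered $\pm1$ factor of i.i.d.\ $(\xi_x)$. The block sum changes by $O(R^{(d-1)/2})=o(R^H)$ in $L^2$. Hence
\[
e^{-Hs}S(e^s)-Q\big(s,U(0,s)\big)\to0\quad\text{in probability}.
\]
Since $Q(s,U(0,s))$ has law $\nu_s$, Theorem \ref{T:round} is proved.

\section{RG for polyhedral blocks and for extreme values}
\label{S:rigid}

\subsection{Sums over lattice polytopes}

Translates and dilates of a polytope obey a linear relation with a bounded number of terms. Such a relation cannot be hidden in an event of small probability, and this leads to Theorem \ref{T:poly}.

\subsubsection{A finite relation among block sums}

The Brianchon--Gram identity \cite{BR} states that $\ind_K$ is the sum, over the nonempty faces $\mathcal F$ of $K$, of $(-1)^{\dim\mathcal F}$ times the indicator of the tangent cone at $\mathcal F$. That cone has the form $v_{\mathcal F}+\mathcal C_{\mathcal F}$, where $v_{\mathcal F}$ is a vertex of $\mathcal F$ and $\mathcal C_{\mathcal F}$ is invariant under positive dilations. Therefore, for $a>0$,
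\be\label{eq:BGram}
\ind_{b+aK}=\sum_{\mathcal F}(-1)^{\dim\mathcal F}\,\ind_{b+av_{\mathcal F}+\mathcal C_{\mathcal F}}.
\ee
Each term is unchanged by one of the moves $(b,a)\mapsto(b-v_i,a+1)$, where $v_1,\dots,v_V$ are the vertices.

Regard $S$ as a function of the pair $(\xi,a)$, with $a$ a positive integer. Let $\Theta_i(\xi,a)=((\xi_{x-v_i})_x,\,a+1)$. These maps commute, and they preserve the product of the law of $\xi$ with counting measure on $\Z$. For positive integers $n_1,\dots,n_V$, Eq.~\eqref{eq:BGram} gives
\be\label{eq:relation}
\sum_{\alpha\in\{0,1\}^V}(-1)^{\alpha_1+\dots+\alpha_V}\,S\big(\Theta_1^{\alpha_1n_1}\cdots\Theta_V^{\alpha_Vn_V}(\xi,a)\big)=0.
\ee

\subsubsection{The concentration bound}

We follow the pigeonhole argument of Szemer\'edi's cube lemma \cite{Sz}. Let $I=\{y:|y-x|<\delta|x|\}$ and $0<\varrho_0<\nu(I)$. Since $I$ is open, for large $n$ the set
\[
\mathcal A_0=\{(\xi,a):\ n\le a<2n,\ a^{-H}S(\xi,a)\in I\}
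\]
has measure at least $\varrho_0n$. Put $\varrho_i=\varrho_{i-1}^2/4$.

Suppose that $\mathcal A_{i-1}\subset\mathcal A_0$ has measure $\varrho n$ with $\varrho\ge\varrho_{i-1}$. Let $M=\lceil4/\varrho_{i-1}\rceil$ and $t=\lfloor n/M\rfloor$. The $M$ sets $\Theta_i^{-jt}\mathcal A_{i-1}$, $0\le j<M$, lie in $\{0\le a<2n\}$, which has measure $2n$. By the Cauchy--Schwarz inequality, the measures of their intersections, summed over ordered pairs of distinct indices, total at least
\[
M^2\varrho^2n/2-M\varrho n\ge M^2\varrho^2n/4.
\]
Hence there is $n_i\ge t$ such that $\mathcal A_i=\mathcal A_{i-1}\cap\Theta_i^{-n_i}\mathcal A_{i-1}$ has measure at least $\varrho_in$. For large $n$, we have $n_i\ge\varrho_{i-1}n/10$.

At a point of $\mathcal A_V$, all $2^V$ arguments in \eqref{eq:relation} lie in $\mathcal A_0$. Dividing that relation by $x$, we find that the mixed difference of $a\mapsto a^H$ with steps $n_1,\dots,n_V$ has absolute value at most $2^V\delta(2n)^H$. This difference equals
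\[
n_1\cdots n_V\,H(H-1)\cdots(H-V+1)\,\tilde a^{\,H-V}
\]
for some $\tilde a\in[n,2n]$. Since $H$ is not an integer, it follows that $\varrho_0\cdots\varrho_{V-1}\le C(V,H)\delta$. As $\varrho_i=4(\varrho_0/4)^{2^i}$, we obtain $\varrho_0^{2^V-1}\le C(V,H)\delta$. Letting $\varrho_0\uparrow\nu(I)$ proves Theorem \ref{T:poly}.

\subsubsection{Integer exponents}

The exponents $H=1,\dots,d$ must be excluded. Let $K=[0,1]^d$ and $j=d-H$, and take independent fair signs $\eta$ indexed by $\Z^j$. Put $\xi_x=\nabla_1\cdots\nabla_j\,\eta(x_1,\dots,x_j)$, where $\nabla_i$ is the forward difference. Then $S(n)/(n+1)^H$ is a sum of $2^j$ independent signs, so the limit law is discrete.

\subsection{Maxima over convex blocks}

For a finite set $Z\subset\R^d$ and $c\ge1$, Kneser's inequality reads
\be\label{eq:kneser}
|Z-cRK|\le c^d\,|Z-RK|.
\ee
We recall the argument for a general convex body. Assign each point of $\R^d$ to the nearest $z\in Z$ in the gauge of $-K$, breaking ties lexicographically. By the triangle inequality, the cell of $z$ is star-shaped about $z$. Contraction about $z$ by the factor $1/c$ therefore maps the part of the cell in $z-cRK$ into the part in $z-RK$. Summing over the cells gives \eqref{eq:kneser}.

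Let $Y$ be uniform on $[0,1)^d$ and independent of $\xi$. Let $\pi(R,u)$ be the probability that $\xi_x>u$ at some site $x\in Y+RK$. By stationarity,
\[
\pi(R,u)=\lim_{n\to\infty}n^{-d}\,\E|Z_n-RK|,\qquad Z_n=\{x\in\Z^d\cap[0,n)^d:\xi_x>u\}.
\]
Hence $\pi(cR,u)\le c^d\pi(R,u)$. Also $(R-C)K\subset Y+RK\subset(R+C)K$. Taking $u=yR^H$ and letting $R\to\infty$, we get
\[
\nu\big((c^{-H}y,\infty)\big)\le c^d\,\nu\big((y,\infty)\big)
\]
at continuity points, and then for all $y>0$ by right continuity. This is the monotonicity asserted in Theorem \ref{T:max}. It implies $\nu((y',y])\le(y/y')^{d/H}-1$ for $0<y'<y$, which gives the bound on the density and completes the proof.

\section{Conclusion and outlook}
\label{S:conc}

For independent variables, the RG flows of sums and of maxima have the same structure \cite{BG}. For stationary fields the two problems separate. Maxima keep a universal restriction for every convex block, and sums keep one for lattice polytopes at noninteger exponents. For round blocks in $d\ge2$ and $(d-1)/2<H<d$, stationarity, mixing and two-valuedness of the spins together exclude no limit law, and no tight, uniformly continuous trajectory. Any classification of block spin distributions in this setting must use further information, such as moment bounds or the form of the interaction.

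The upper end of the range of exponents is sharp, since at $H\ge d$ the ergodic theorem forces the limit zero for a centered mixing spin field. The lower end is the surface order in Beck's lower bound for fluctuations in balls \cite{Beck}. That bound concerns second moments, and we have not determined which limit laws occur for $H\le(d-1)/2$.

Three further questions remain. We do not know which laws occur for balls if the normalized sums are required to be uniformly integrable. We do not know whether the H\"older bound for cubes in $d\ge2$ can be improved to the existence of a density away from zero. Finally, Theorems \ref{T:round} and \ref{T:poly} leave out the convex blocks that are neither round nor lattice polytopes, and it would be interesting to know whether polytopes are the only ones that restrict the limit law.

\appendix

\section{From a bounded magnetization to Ising spins}
\label{S:round}

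Rounding each $m_x$ independently would add noise of order $R^{d/2}$, which is too large if $H\le d/2$. We use instead a multiscale form of the pivotal method of Deville and Till\'e \cite{DT}.

\begin{lemma}\label{L:round}
Let $d\ge2$, let $K$ be a convex body, and let $(m_x)$ be a factor of i.i.d.\ with values in $[-1,1]$. After adding independent i.i.d.\ randomness, there is a factor of i.i.d.\ $(\xi_x)$ with values $\pm1$ such that $\E\xi_x=\E m_x$ and
\[
\E\Big(\sum_{x\in\Z^d\cap RK}(\xi_x-m_x)\Big)^2\le CR^{d-1}\qquad(R\ge1).
\]
\end{lemma}

\begin{pf}
For each $j\ge1$, give the sites new independent uniform marks. Accept a site if no accepted site with a smaller mark lies within distance $2^j$. This rule is well defined, because almost surely there is no infinite chain of such neighbors with decreasing marks. The accepted sites form a maximal $2^j$-separated set. Let $\mathcal P_j$ be its Voronoi partition of $\Z^d$, with ties broken lexicographically, and let $\mathcal P_0$ consist of single sites. Cells of $\mathcal P_j$ have diameter at most $2^{j+1}$, and a set of diameter $2^{j+2}$ meets at most $C$ of them.

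Start from the values $m_x$, and call a site undecided while its value lies in $(-1,1)$. Round $j\ge1$ acts separately in each cell of $\mathcal P_j$, with fresh randomness attached to the center of the cell. As long as the cell has two undecided sites, take the lexicographically first two and change their values $(u,v)$ to $(u+t,v-t)$. The values of $t$ that keep both numbers in $[-1,1]$ form an interval with $0$ in its interior. Choose $t$ to be one of its two endpoints, with probabilities giving mean zero. Each step preserves the sum over the cell and decides at least one site.

After round $j$, each cell of $\mathcal P_j$ has at most one undecided site. By stationarity, a given site is then undecided with probability at most $C2^{-jd}$. Almost surely every site is thus eventually decided, which defines $\xi$ as a factor of i.i.d.

Conditionally on $m$ and the partitions, each value is a bounded martingale in $j$, and so is the sum over $RK$. In particular $\E\xi_x=\E m_x$. The increment of the block sum in round $j$ is a sum of conditionally independent, centered contributions of the cells. Each contribution is bounded by $C$, because a cell enters the round with at most $C$ undecided sites. It vanishes unless the cell has undecided sites both inside and outside $RK$.

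If $2^j\le R$, at most $C(R/2^j)^{d-1}$ cells meet both $RK$ and its complement. If $2^j>R$, at most $C$ cells meet $RK$, and $RK$ contains an undecided site with probability at most $C(R/2^j)^d$. By orthogonality of martingale increments, the second moment in the lemma is at most
\[
C\sum_{2^j\le R}(R/2^j)^{d-1}+C\sum_{2^j>R}(R/2^j)^d\le CR^{d-1}.
\]
\end{pf}

\end{document}
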